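\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb,stmaryrd,bm,geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}

\numberwithin{equation}{section}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Corollary}[Theorem]{Corollary}
\newcommand{\intent}[1]{\llbracket #1\rrbracket}
\newcommand{\B}{\mathbb B}
\newcommand{\Hi}{\mathbb H}
\newcommand{\D}{\mathbb D}
\newcommand{\PP}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\el}{\mathbb L}
\newcommand{\pr}[1]{\left(#1\right)}
\newcommand{\ens}[1]{\left\{#1\right\}}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\newcommand{\gri}{\bm i}
\newcommand{\dec}{\operatorname{dec}}
\newcommand{\LL}{\operatorname{LL}}

\title{A two-sided exponential inequality and the law of the iterated logarithm for Banach-valued $U$-statistics}
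\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove an exponential inequality, and a converse with the same remainder term, for $U$-statistics of i.i.d.\ data whose symmetric kernel takes values in a separable Banach space. No moment or degeneracy assumption is made. We deduce necessary and sufficient conditions of Ledoux--Talagrand type for the bounded law of the iterated logarithm. For the non-degenerate normalization, the criterion is valid in every separable Banach space. For the normalization $(n\log\log n)^{m/2}$, it is valid for order $m=2$ in every space of type $r>1$, and for every order $m\geq2$ in $\el^q$ with $2-2/m<q<\infty$. The criterion fails for $m=2$ in all other spaces, and it fails in $\el^q[0,1]$ for $1\leq q\leq2-2/m$. In arbitrary spaces of type $2$, we obtain a criterion for degenerate kernels of any order with $\E[\norm h^2/(\log\log\norm h)^m]<\infty$.
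\end{abstract}

\section{A two-sided exponential inequality for Banach-valued $U$-statistics}

\subsection{Definition of $U$-statistics}

Let $(\xi_i)_{i\geq1}$ be i.i.d.\ with law $\mu$ on a measurable space $(S,\mathcal S)$, let $(\B,\norm\cdot)$ be a real separable Banach space and let $h\colon S^m\to\B$ be measurable and symmetric. We study
\[
U_n(h)=\sum_{1\leq i_1<\dots<i_m\leq n}h\pr{\xi_{i_1},\dots,\xi_{i_m}}.
\]
Our aim is a tail bound precise enough to decide whether
\begin{equation}\label{eq:LIL}
\limsup_{n\to\infty}\norm{U_n(h)}/a_n<\infty\quad\text{a.s.}
\end{equation}
The main case is $a_n=n^{m-d/2}(\LL n)^{d/2}$, where $\LL u=\log\log(u\vee e^e)$. This is the normalization of the law of the iterated logarithm (LIL) for kernels which are degenerate of order $d$.

For $m=1$, Ledoux and Talagrand \cite{LT88} showed that the LIL is equivalent to three conditions: boundedness in probability, an integrability condition which controls the largest term, and finiteness of the weak variance. Einmahl and Li \cite{EL} extended this to $a_n=\sqrt n\,\ell(n)$ with $\ell$ non-decreasing and slowly varying. The last condition then becomes the convergence of a series.

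For $d=m\geq2$ and real kernels, \eqref{eq:LIL} was characterized by Gin\'e, Kwapie\'n, Lata{\l}a and Zinn \cite{GKLZ} when $m=2$, and by Adamczak and Lata{\l}a \cite{AL1} for every $m$. The latter authors also settled the Hilbert-valued case in \cite{AL2}, where they raise the problem of general infinite-dimensional spaces. Beyond Hilbert spaces we know of no characterization, even for $m=2$. Arcones and Gin\'e \cite{AG} proved that degeneracy and square integrability suffice in spaces of type $2$. For larger normalizations and randomized real kernels, the strong law was characterized by Lata{\l}a and Zinn \cite{LZ}.

Moment and exponential inequalities for $U$-statistics are given in \cite{GLZ,Ad,AL2}. Giraudo \cite{Gi} bounds the tail of a degenerate Hilbert-valued $U$-statistic by an exponential term plus an integrated tail, and explains why his induction does not reach smooth Banach spaces. In those spaces he obtains inequalities without exponential term \cite{GiB}. Two-sided estimates for Banach-valued polynomial chaoses in variables with regular moments have recently been obtained by Zhao \cite{Zh}.

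We keep the shape of the bound of \cite{Gi}, but use quantities for which it can be reversed. This is what leads to necessary and sufficient conditions.

\subsection{Heavy tuples and weak variances}

Write $\intent{a,b}=\ens{k\in\mathbb Z:a\leq k\leq b}$. Let $(\xi_i^{(j)})_{i\geq1}$, $j\in\intent{1,m}$, be independent copies of $(\xi_i)$, which we call the $m$ samples. For $I\subset\intent{1,m}$, an element $x\in S^I$ is a \emph{tuple} of length $|I|$, and its restrictions $x_J$, $J\subset I$, are its \emph{subtuples}. For $\gri\in\intent{1,n}^I$, we call $\xi_{\gri}^{\dec}=(\xi^{(j)}_{i_j})_{j\in I}$ a \emph{sample tuple}. Given $g\colon S^m\to\B$ and $x\in S^I$, we freeze the coordinates in $I$ and put
\[
T_n(g;x)=\sum_{\gri\in\intent{1,n}^{I^c}}g\pr{x,\xi^{\dec}_{\gri}},\qquad T_n(g)=T_n(g;\emptyset).
\]
Thus $T_n(h)$ is the decoupled $U$-statistic, and $T_n(h;x)$ is the contribution that $x$ would make to it.

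Let $K=60^m$ and $\theta_k=\eta^{3^{m-k}}$ for $k\in\intent{0,m}$. Here $\eta\in(0,1)$ depends only on $m$ and is fixed after Lemma~\ref{lem:HJ}.

\begin{Definition}
For a tuple $x$ of length $k\in\intent{0,m}$, let
\[
\rho_n(x)=K^{-k}\min\ens{t\geq0:\PP\pr{\norm{T_n(h;x)}>t}\leq\theta_k}.
\]
A non-empty tuple is \emph{$(n,y)$-heavy} if $\rho_n(x)>y$. A heavy tuple is \emph{minimal} if no proper non-empty subtuple is heavy. We set $h_{n,y}(x)=0$ if $x\in S^m$ has a heavy subtuple, and $h_{n,y}(x)=h(x)$ otherwise.
\end{Definition}

The kernel $h_{n,y}$ is symmetric and bounded by $K^my$. Let $M_n$ be the maximum of $\rho_n$ over all non-empty sample tuples. The expected number of minimal heavy sample tuples is
\[
\Lambda_n(y)=\sum_{k=1}^m\binom mkn^k\,\PP\pr{(\xi_1,\dots,\xi_k)\text{ is minimal }(n,y)\text{-heavy}},
\]
so that $\PP(M_n>y)\leq\Lambda_n(y)$.

\begin{Definition}
For a square integrable kernel $g$ and $j\in\intent{0,m}$, let
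\[
\sigma_{n,j}(g)=n^{j/2}\,\E\sup_{f_1,\dots,f_j}\norm{\int_{S^j}T_n(g;x_1,\dots,x_j)f_1(x_1)\cdots f_j(x_j)\,d\mu^{\otimes j}(x)},
\]
where the $f_l$ are real and centered, with $\int f_l^2d\mu\leq1$. We put
\[
t_n(y)=\min_{1\leq j\leq m}\pr{y/\sigma_{n,j}(h_{n,y})}^{2/j}.
\]
\end{Definition}

These definitions involve only expectations and quantiles of fixed order, so computing them requires no large deviation estimate. For $m=2$,
\[
\Lambda_n(y)=2n\,\PP\pr{\rho_n(\xi_1)>y}+n^2\,\PP\pr{\norm{h(\xi_1,\xi_2)}>K^2y,\ \rho_n(\xi_1)\vee\rho_n(\xi_2)\leq y}.
\]

\subsection{The inequality}

Let $Z_n(g)=\max_{i\leq n}\lVert T_n(g;\xi_i^{(1)})\rVert$, and let $z_n$ be the smallest $t\geq0$ such that $\PP(Z_n(h)>t)\leq\eta$. For $s\geq1$, define
\begin{equation}\label{eq:R}
R_n(y)=s\int_0^1u^{s-1}\,\PP\pr{M_n+z_n>yu}du=\E\min\ens{1,\pr{\frac{M_n+z_n}y}^s}.
\end{equation}

\begin{Theorem}\label{thm:ineq}
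Let $m\geq1$ and $s\geq1$. There is a constant $C$, depending only on $m$ and $s$, such that for every separable Banach space $\B$, every symmetric measurable $h\colon S^m\to\B$, every $n\geq m$ and every $y>0$ with $y\geq\rho_n(\emptyset)$,
\begin{equation}\label{eq:upper}
\PP\pr{\max_{k\leq n}\norm{U_k(h)}>Cy}+\PP\pr{\norm{T_n(h)}>Cy}\leq Ce^{-t_n(y)}+CR_n(y),
\end{equation}
and conversely
\begin{equation}\label{eq:lower}
e^{-Ct_n(y)}\leq C\,\PP\pr{\norm{T_n(h)}>y}+CR_n(y).
\end{equation}
If $\B$ has finite cotype, both inequalities remain true with $z_n$ replaced by $0$ in \eqref{eq:R}, for a constant $C$ which also depends on $\B$.
\end{Theorem}

By \eqref{eq:TtoU} below, \eqref{eq:lower} also gives a lower bound for the tail of $\max_{k\leq mn}\norm{U_k(h)}$. For $m=1$, \eqref{eq:upper} is, up to constants, a form of the Fuk--Nagaev inequality of \cite{EL}.

In \cite{Gi}, the exponent $2/m$ is attached to a bound for the sum of squared norms. Here it is attached only to the weak parameter $\sigma_{n,m}$, and \eqref{eq:lower} shows that $t_n(y)$ is the correct exponent, up to a constant factor and to the remainder. On the other hand, \cite{Gi} allows kernels which vary with the index, and we do not.

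\section{Applications}

We denote by $\D$ the set of powers of $2$. For type and cotype, see \cite[Chapter 9]{LT}. Every uniformly smooth space has some type $r>1$, and every space of type $r>1$ has finite cotype \cite{MP}.

\subsection{The law of the iterated logarithm}

We call $h$ \emph{randomized} if $\xi_i=(\varepsilon_i,\zeta_i)$, where $\varepsilon_i$ is a uniform sign independent of $\zeta_i$, and $h$ has the form $\varepsilon_1\cdots\varepsilon_mh'(\zeta_1,\dots,\zeta_m)$. The following is our main result.

\begin{Theorem}\label{thm:LIL}
Let $1\leq d\leq m$, let $a_n=n^{m-d/2}\ell(n)$ with $\ell$ positive and slowly varying, and let $h\colon S^m\to\B$ be symmetric and measurable. Assume one of the following.
\begin{itemize}
\item[\rm(H1)] $d=1$, and $\B$ is any separable Banach space.
\item[\rm(H2)] $d\geq2$, and $\B$ has type $r$ and cotype $q$ with $\max\ens{\frac1r-\frac12,\frac12-\frac1q}<\frac1{2(d-1)}$.
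\item[\rm(H3)] $\B$ is a closed subspace of an $\el^q$ space, with $2\leq q<\infty$.
\item[\rm(H4)] $d=m\geq2$, $\B$ has type $r>2-2/m$, and $h$ is randomized.
\end{itemize}
Then \eqref{eq:LIL} holds if and only if there exist $A,c>0$ such that
\begin{itemize}
\item[\rm(i)] the sequence $(U_n(h)/a_n)$ is bounded in probability;
\item[\rm(ii)] $\sum_{n\in\D}\Lambda_n(Aa_n)<\infty$;
\item[\rm(iii)] $\sum_{n\in\D}\exp\pr{-c\,t_n(Aa_n)}<\infty$.
\end{itemize}
\end{Theorem}

Neither integrability nor degeneracy is assumed under (H1)--(H3). For $m=1$, (i)--(iii) are a form of the conditions of \cite{LT88,EL}.

The geometric requirements in (H1)--(H3) do not involve the order $m$. For $d=2$, (H2) means exactly that $\B$ has some type $r>1$. Hence the cases $d=1$ and $d=2$ are settled for all orders in all uniformly smooth spaces. For $d\geq2$, (H2) and (H3) cover $\el^q$ whenever $2-2/d<q<\infty$. Even for real kernels, we are not aware of an earlier characterization for $d<m$, or for $m\geq2$ and a general $\ell$.

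The next statement is the analogue for $U$-statistics of the theorem of Goodman, Kuelbs and Zinn \cite{GKZ} and Heinkel \cite{He} which relates the central limit theorem to the LIL.

\begin{Corollary}\label{cor:CLT}
In the setting of Theorem~\ref{thm:LIL}, let $d=m$ and $a_n=(n\LL n)^{m/2}$. If $(U_n(h)/n^{m/2})$ is bounded in probability, then \eqref{eq:LIL} holds if and only if {\rm(ii)} holds for some $A$.
\end{Corollary}

\subsection{Spaces of type $2$}

For an integrable kernel $g$ and a set $J$ of coordinates, let $\pi_Jg$ be obtained by centering $g$ in each coordinate of $J$ and integrating out all the others. Put $\pi=\pi_{\intent{1,m}}$. The kernel $h$ is degenerate if $\pi h=h$ almost everywhere.

Let $\Phi(u)=u^2/(\LL u)^m$. For $x\in S^I$, let $\Psi(x)=\int\Phi(\norm{h(x,x')})\,d\mu^{\otimes I^c}(x')$. Define
\[
\widetilde h_n(x)=h(x)\,\mathbf 1\ens{\Psi(x_I)\leq n^{|I|}\text{ for all }I\neq\emptyset},\qquad x\in S^m.
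\]

\begin{Theorem}\label{thm:type2}
Let $\B$ have type $2$, and let $h$ be symmetric and degenerate with $\E\Phi(\norm{h(\xi_1,\dots,\xi_m)})<\infty$. Then \eqref{eq:LIL} holds with $a_n=(n\LL n)^{m/2}$ if and only if, for some $c>0$,
\[
\sum_{n\in\D}\exp\pr{-c\min_{1\leq j\leq m}\pr{a_n/\sigma_{n,j}(\pi\widetilde h_n)}^{2/j}}<\infty.
\]
\end{Theorem}

In Hilbert spaces, the assumptions on $h$ are necessary for the LIL \cite{AL2}. If $h$ is square integrable, then $\sigma_{n,j}(\pi\widetilde h_n)=O(n^{m/2})$ by Lemma~\ref{lem:gauss}, and we recover the bounded LIL of \cite{AG}.

\subsection{Optimality of the assumptions on the space}

Unlike the Ledoux--Talagrand criterion, the three conditions do not suffice in every Banach space once $d=m\geq2$.

\begin{Theorem}\label{thm:sharp}
Let $m\geq2$ and $a_n=(n\LL n)^{m/2}$. If $\B$ has no type $r>2-2/m$, there is a randomized symmetric $\B$-valued kernel of order $m$, with finite moments of all orders, which satisfies {\rm(i)--(iii)} and for which $\limsup_n\norm{U_n(h)}/a_n=\infty$ a.s.
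\end{Theorem}

For $m\geq2$ and this normalization, Theorems~\ref{thm:LIL} and \ref{thm:sharp} show that (i)--(iii) characterize the LIL
\begin{itemize}
\item for all kernels of order $2$ if and only if $\B$ has some type $r>1$;
\item for all randomized kernels of order $m$ if and only if $\B$ has some type $r>2-2/m$;
\item for all kernels of order $m$ in $\el^q[0,1]$, $1\leq q<\infty$, if and only if $q>2-2/m$.
\end{itemize}
We give no criterion outside Theorems~\ref{thm:LIL} and \ref{thm:type2}, and we do not compute the value of the upper limit.

\section{Proofs}

We write $\norm Y_p=(\E\norm Y^p)^{1/p}$, and $\E_D$ denotes the expectation over the samples with index in $D\subset\intent{1,m}$. Constants may change from line to line. We may assume that $\mathcal S$ is countably generated. The seminorms to which we apply Appendix~\ref{app:sums} are then continuous seminorms on separable Banach spaces.

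A \emph{box} is a product of intervals of integers. Let $T_n^*(g;x)$ be the maximum of $\lVert\sum_{\gri\in Q}g(x,\xi_{\gri}^{\dec})\rVert$ over the boxes $Q\subset\intent{1,n}^{I^c}$. Put $T_n^*(g)=T_n^*(g;\emptyset)$ and $Z_n^*(g)=\max_{j\leq m,\,i\leq n}T_n^*(g;\xi_i^{(j)})$.

\subsection{Proof of Theorem~\ref{thm:ineq}}

We first show that truncated kernels have good moments, and that the difference of two truncations has a $p$-th moment proportional to the probability of seeing a heavy tuple. This lets us lower the truncation level far below $y$ at a cost of order $R_n(y)$. At the lower level, the moments are determined in both directions by the weak variances.

In the next four lemmas, $C$ depends only on $m$, and $C_p$ only on $m$ and $p$. The first lemma is in the spirit of \cite{GZ}.

\begin{Lemma}\label{lem:HJ}
There is $\eta_0\in(0,1)$, depending only on $m$, with the following property. Suppose that $\PP(T_n^*(g;x)>b)\leq\eta_0$ for every non-empty tuple $x$. Let $F$ be $T_n^*(g)$ or $Z_n^*(g)$, and suppose that $\PP(F>t)\leq\eta_0$. Then, for $p\geq2$ and non-empty $x$,
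\[
\norm F_p\leq Cp^{m^2}(t+b),\qquad\norm{T_n^*(g;x)}_p\leq Cp^{m^2}b.
\]
The same holds when the samples have different sizes.
\end{Lemma}

\begin{proof}
Tuples of length $m$ show that $g$ is bounded. Let $b'=\sup_{x\neq\emptyset}\E T_n^*(g;x)$. Fix $D\subsetneq\intent{1,m}$ and put
\[
V_\emptyset=\E_DF,\qquad V_O=\max_{\gri\in\intent{1,n}^O}\E_DT_n^*(g;\xi_{\gri}^{\dec})\quad(\emptyset\neq O\subset D^c).
\]
Take $j\notin D\cup O$. The array $(g(\xi_{\gri}^{\dec}))_{\gri\in\intent{1,n}^m}$ is the sum of its $n$ slices in direction $j$, each completed by zeros. Given the samples outside $D\cup\{j\}$, this makes $V_O$ a seminorm of a sum of $n$ independent vectors. The largest seminorm of a summand is $V_{O\cup\{j\}}$. Also $\E_{\{j\}}V_O\leq\E_{D\cup\{j\}}F$. So \eqref{eq:HJ} gives
\[
\norm{V_O}_p\leq Cp\pr{\norm{\E_{D\cup\{j\}}F}_p+\norm{V_{O\cup\{j\}}}_p}.
\]
Since $V_{D^c}\leq b'$, iteration in $O$ yields $\norm{\E_DF}_p\leq Cp^m(b'+\max_{j\notin D}\lVert\E_{D\cup\{j\}}F\rVert_p)$. Iteration in $D$ then yields
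\[
\norm F_p\leq Cp^{m^2}(b'+\E F).
\]
Now $\E F\leq t+\sqrt{\eta_0}\norm F_2$, hence $\E F\leq2t+b'$ if $\eta_0$ is small. The same argument applies to the lower order kernels $g(x,\cdot)$. Downward induction on the length of $x$ gives $b'\leq Cb$, and both bounds follow.
\end{proof}

We fix $\eta=\eta_0/(2\cdot72^m)$.

For an event $\mathcal E$ determined by the samples and $\gri\in\intent{1,n}^I$, let
\[
\phi_{\gri}=\PP\pr{\mathcal E\mid\xi_{\gri}^{\dec}},\qquad\widehat\phi_{\gri}=\sum_{J\subset I}(-1)^{|I\setminus J|}\phi_{\gri_J}.
\]
The $\widehat\phi_{\gri}$ are distinct components of the orthogonal Hoeffding decomposition of $\mathbf 1_{\mathcal E}$, and $\phi_{\gri}=\sum_{J\subset I}\widehat\phi_{\gri_J}$. Therefore
\begin{equation}\label{eq:Bessel}
\sum_{I,\gri}\E\widehat\phi_{\gri}^{\,2}\leq\PP(\mathcal E),\qquad\E\max_{I,\gri}\phi_{\gri}^2\leq2^m\PP(\mathcal E).
\end{equation}

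For $x\in S^I$, let $\mathcal G(x)$ be the event that $(x_J,\xi_{\gri}^{\dec})$ is $(n,y)$-heavy for some $J\subset I$ and some non-empty sample tuple with coordinates outside $J$.

\begin{Lemma}\label{lem:heavy}
We have $\PP(M_n>y)\leq C\,\PP(\norm{T_n(h)}>y)$. If $\PP(M_n>y)\leq\eta$, then $\PP(\mathcal G(x))\leq36^m\eta$ for every $x$ without heavy subtuple, and $\Lambda_n(y)\leq4\,\PP(M_n>y)$.
\end{Lemma}

\begin{proof}
Let $x$ have length $k<m$ and let $\mathcal E=\ens{T_n^*(h;x)>K^{k+1}y}$. If a proper extension $(x,\xi_{\gri}^{\dec})$ is heavy, then $\phi_{\gri}>\theta_{k+1}$. By \eqref{eq:Bessel} and \eqref{eq:box}, such an extension exists with probability at most
\[
18^m\theta_{k+1}^{-2}\,\PP\pr{\norm{T_n(h;x)}>K^ky}.
\]
For $k=0$, this is the first claim. If $\rho_n(x)\leq y$, the bound is at most $18^m\theta_k\theta_{k+1}^{-2}\leq18^m\eta$. Summing over the non-empty subtuples of $x$ and adding $\PP(M_n>y)$ gives the second claim.

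Finally take $\mathcal E=\ens{M_n>y}$. If $\xi_{\gri}^{\dec}$ is minimal heavy, then $\phi_{\gri}=1$, while $\phi_{\gri_J}\leq36^m\eta$ for each proper subtuple, by the second claim. Hence $\widehat\phi_{\gri}\geq1-72^m\eta\geq1/2$, and \eqref{eq:Bessel} gives the last claim.
\end{proof}

The idea of comparing a hitting probability with an expected count through control of sections comes from \cite{LZ}.

\begin{Lemma}\label{lem:trunc}
Let $p\geq2$.
\begin{itemize}
\item[\rm(a)] If $\PP(M_n>y)\leq\eta$, then $\norm{T_n^*(h_{n,y};x)}_p\leq Cp^{m^2}y$ for every non-empty $x$, and
\[
\norm{T_n^*(h_{n,y})}_p\leq Cp^{m^2}\pr{y+\rho_n(\emptyset)},\qquad\norm{Z_n(h_{n,y})}_p\leq Cp^{m^2}(y+z_n).
\]
\item[\rm(b)] If $n\leq n'$ and $\delta=\PP(M_n>y)+\PP(M_{n'}>y')\leq\eta$, then
\[
\norm{T_n(h_{n',y'}-h_{n,y})}_p\leq C_p(y+y')\delta^{1/p}.
\]
\end{itemize}
\end{Lemma}

\begin{proof}
(a) If $x$ has a heavy subtuple, then $h_{n,y}(x,\cdot)=0$. Otherwise $T_n^*(h_{n,y};x)=T_n^*(h;x)$ outside $\mathcal G(x)$. By Lemma~\ref{lem:heavy} and \eqref{eq:box},
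\[
\PP\pr{T_n^*(h_{n,y};x)>K^{m+1}y}\leq(36^m+9^m)\eta\leq\eta_0.
\]
The kernels $h$ and $h_{n,y}$ agree on the samples when $M_n\leq y$. Hence \eqref{eq:box} gives $\PP(T_n^*(h_{n,y})>K\rho_n(\emptyset))\leq\eta_0$. Applied in $\ell_\infty^n(\B)$, conditionally on one sample, it also gives $\PP(Z_n^*(h_{n,y})>Kz_n)\leq(1+m9^m)\eta\leq\eta_0$. We conclude by Lemma~\ref{lem:HJ}.

(b) Let $\Delta=h_{n',y'}-h_{n,y}$. By (a), $\norm{T_n^*(\Delta;x)}_p\leq C_p(y+y')$ for non-empty $x$. As $\PP(T_n^*(\Delta)>0)\leq\delta$, Lemma~\ref{lem:HJ} with $t=0$ extends this bound to $x=\emptyset$.

Given that $\xi_1^{(j)}=x_j$ for $j\in I$, the vector $T_n(\Delta)$ is the sum over $J\subset I$ of the sums of $\Delta(x_J,\cdot)$ over the box $\intent{2,n}^{I\setminus J}\times\intent{1,n}^{I^c}$. By exchangeability, for every sample tuple,
\[
\E\left[\norm{T_n(\Delta)}^p\mid\xi_{\gri}^{\dec}\right]\leq C_p(y+y')^p.
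\]
If $T_n(\Delta)\neq0$, some sample tuple is minimal heavy for $(n,y)$ or for $(n',y')$. Summing over the sample tuples gives
\[
\E\norm{T_n(\Delta)}^p\leq C_p(y+y')^p\pr{\Lambda_n(y)+\Lambda_{n'}(y')},
\]
and Lemma~\ref{lem:heavy} bounds the last factor by $4\delta$.
\end{proof}

The upper bound in the next lemma follows the conditional use of Talagrand's inequality in \cite{GLZ,Ad}. As in \cite{Gi}, the norm changes at each step.

\begin{Lemma}\label{lem:gauss}
Let $g$ be bounded and symmetric. Then $\sigma_{n,j}(g)\leq\norm{T_n(g)}_2$. Moreover, for $p\geq2$ and $G_p=\sum_{j=0}^mp^{j/2}\sigma_{n,j}(g)$,
\[
\norm{T_n(g)}_p\leq CG_p+Cp^m\norm{Z_n(g)}_p,\qquad G_p\leq C\norm{T_n(g)}_p+Cp^m\norm{Z_n(g)}_p.
\]
\end{Lemma}

\begin{proof}
For $J\subset\intent{1,m}$, let
\[
N_J=n^{|J|/2}\sup_{(f_j)}\Big\lVert\int T_n(g;x)\prod_{j\in J}f_j(x_j)\,d\mu^{\otimes J}(x)\Big\rVert.
\]
Then $N_\emptyset=\norm{T_n(g)}$ and $\E N_J=\sigma_{n,|J|}(g)$. Let $D\cap J=\emptyset$ and $l\notin D\cup J$. As a function of the $l$-th sample, $\E_DN_J$ is a seminorm of an i.i.d.\ sum. Its parameter $w$ from Proposition~\ref{prop:one} is at most $\E_DN_{J\cup\{l\}}$, with equality if $D=\emptyset$.

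In particular $N_{J\cup\{l\}}^2\leq\E_{\{l\}}N_J^2$. Hence $N_J^2\leq\E_J\norm{T_n(g)}^2$, which gives the first claim. The same bound for the kernel $g(\xi_i^{(l)},\cdot)$ shows that every summand has seminorm at most $(\E_{D\cup J}\max_i\lVert T_n(g;\xi_i^{(l)})\rVert^2)^{1/2}$. This variable has $\el^p$ norm at most $\norm{Z_n(g)}_p$. Proposition~\ref{prop:one} therefore gives
\begin{align*}
\norm{\E_DN_J}_p&\leq C\pr{\norm{\E_{D\cup\{l\}}N_J}_p+\sqrt p\norm{\E_DN_{J\cup\{l\}}}_p+p\norm{Z_n(g)}_p},\\
\sqrt p\norm{N_{J\cup\{l\}}}_p&\leq C\norm{N_J}_p+Cp\norm{Z_n(g)}_p.
\end{align*}
Iterating each of these inequalities from $D=J=\emptyset$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ineq}]
By homogeneity, let $y=1$. Put $\epsilon=R_n(1)$ when proving \eqref{eq:upper}, and $\epsilon=R_n(1)+\PP(\norm{T_n(h)}>1)$ when proving \eqref{eq:lower}. If $\epsilon=0$, then $h=0$ almost everywhere. Enlarging $C$, we may thus assume that $0<\epsilon\leq\epsilon_0$ for a small constant $\epsilon_0$.

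As in \cite{EL}, we truncate at a level which depends on $\epsilon$. Let $L$ be the largest integer with $2^{Ls}\leq\epsilon^{-1/2}$. Put $b=2^{-L}\leq2\epsilon^{1/(2s)}$ and $g=h_{n,b}$. For $l\in\intent{0,L}$ we have $\PP(M_n>2^{-l})\leq2^{ls}\epsilon\leq\eta/2$. Lemma~\ref{lem:trunc}(b), applied to consecutive levels, gives
\[
\norm{T_n(h_{n,1}-g)}_{2s}\leq C\sum_{l=1}^L2^{-l}\pr{2^{ls}\epsilon}^{1/(2s)}\leq C\epsilon^{1/(2s)}.
\]
By Markov's inequality and Lemma~\ref{lem:gauss}, it follows that
\begin{equation}\label{eq:approx}
\PP\pr{\norm{T_n(h)-T_n(g)}>1}\leq C\epsilon,\qquad\left|\sigma_{n,j}(h_{n,1})-\sigma_{n,j}(g)\right|\leq C\epsilon^{1/(2s)}.
\end{equation}

We claim that, for some constant $p_0\geq2$,
\begin{equation}\label{eq:Z}
\norm{Z_n(g)}_p\leq Cp^{m^2}\epsilon^{1/(4s)},\qquad p\geq p_0.
\end{equation}
When $z_n$ is present in \eqref{eq:R}, we have $z_n\leq\epsilon^{1/s}$, and \eqref{eq:Z} follows from Lemma~\ref{lem:trunc}(a).

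Suppose instead that $\B$ has cotype $q<\infty$. Let $\nu=\min\{n,\lceil b^{-q}\rceil\}$. Let $V$ be the sum of $g(\xi_{\gri}^{\dec})$ over $\intent{1,\lfloor n/\nu\rfloor}\times\intent{1,n}^{m-1}$, and let $V^*$ be the corresponding maximum over sub-boxes. If $\nu=n$, then $\norm V_q\leq Cb$ by Lemma~\ref{lem:trunc}(a). If $\nu<n$, then \eqref{eq:type} gives $\nu^{1/q}\norm V_q\leq C\norm{T_n^*(g)}_q\leq C$, and again $\norm V_q\leq Cb$. By \eqref{eq:box} and Lemma~\ref{lem:HJ}, $\norm{V^*}_p\leq Cp^{m^2}b$. Since $Z_n(g)$ is at most the maximum of $2\nu$ copies of $V^*$, we get
\[
\norm{Z_n(g)}_p\leq Cp^{m^2}\nu^{1/p}b\leq Cp^{m^2}\sqrt b\qquad(p\geq2q).
\]
This proves \eqref{eq:Z}.

Let $\Gamma_p=1+\sum_{j=1}^mp^{j/2}\sigma_{n,j}(h_{n,1})$. We have $\sigma_{n,0}(g)\leq C$ by Lemma~\ref{lem:trunc}(a). Since $\epsilon^{1/(4s)}$ absorbs any power of $\log(1/\epsilon)$, Lemma~\ref{lem:gauss}, \eqref{eq:approx} and \eqref{eq:Z} yield
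\begin{equation}\label{eq:two}
\norm{T_n(g)}_p\leq C\Gamma_p,\qquad\Gamma_p\leq C\pr{1+\norm{T_n(g)}_p},\qquad p_0\leq p\leq2\log(1/\epsilon).
\end{equation}

To prove \eqref{eq:upper}, let $p=\min\{t_n(1),\log(1/\epsilon)\}$. If $p<p_0$, the bound is trivial. Otherwise $\Gamma_p\leq m+1$, so Markov's inequality gives $\PP(\norm{T_n(g)}>C)\leq e^{-p}\leq e^{-t_n(1)}+\epsilon$. We conclude by \eqref{eq:approx} and \eqref{eq:UtoT}.

To prove \eqref{eq:lower}, note that $\PP(\norm{T_n(g)}>2)\leq C\epsilon\leq\sqrt\epsilon$. Let $p=\kappa\log(1/\epsilon)$ with $\kappa\in(0,1)$. The Cauchy--Schwarz inequality and \eqref{eq:two} give
\[
\Gamma_p\leq C\pr{3+e^{-1/(4\kappa)}\norm{T_n(g)}_{2p}}\leq C+Ce^{-1/(4\kappa)}\Gamma_p.
\]
Choose $\kappa$ so that the last coefficient is at most $1/2$, and then $\epsilon_0$ so that $p\geq p_0$. Then $\Gamma_p\leq C$. Hence $\log(1/\epsilon)\leq Ct_n(1)$, which gives \eqref{eq:lower}.
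\end{proof}

For later use, \eqref{eq:approx} and Lemma~\ref{lem:trunc}(a) also show that, if $R_n(y)\leq\epsilon_0$,
\begin{equation}\label{eq:byproduct}
\sigma_{n,j}(h_{n,y})\leq C\rho_n(\emptyset)+CyR_n(y)^{1/(2s)}.
\end{equation}

\subsection{Proofs of Theorem~\ref{thm:LIL} and Corollary~\ref{cor:CLT}}

The remainder $R_n(a_n)$ involves tuples which are heavy only at levels below $a_n$, whereas (ii) concerns the level $a_n$ alone. The geometry of $\B$ is used to relate these tuples to heavy tuples at other times. Under (H2)--(H4) the cotype is finite, and we omit $z_n$ from \eqref{eq:R}.

\begin{Proposition}\label{prop:rem}
In the setting of Theorem~\ref{thm:LIL}, there is $s\geq1$, depending only on $m$, $d$ and $\B$, with the following property. If $\rho_n(\emptyset)\leq a_n$ for all large $n\in\D$, and if $\delta_n=\PP(M_n>a_n)$ is summable over $\D$, then $\sum_{n\in\D}R_n(a_n)<\infty$.
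\end{Proposition}

\begin{proof}
Let $\alpha=m-d/2$ and $h_N=h_{N,a_N}$. Throughout, $\lambda,N\in\D$ and $N\geq N_0$, where $N_0\in\D$ is chosen so that $\rho_N(\emptyset)\leq a_N$ and $\delta_N\leq\eta/2$. By regular variation, $a_{\lambda N}/a_N$ lies between constant multiples of $\lambda^{\alpha-\epsilon}$ and $\lambda^{\alpha+\epsilon}$, for each $\epsilon>0$.

\emph{Step 1: growth of the contribution of a tuple.} We show that there are $q\geq2$, $\beta\in[0,\alpha)$, a summable sequence $(\omega_N)$ and functions $\psi_N\geq0$ such that, for every tuple $x$ of length $k\geq1$,
\begin{equation}\label{eq:growth}
\norm{T_{\lambda N}(h_N;x)}_q\leq C\lambda^\beta a_N+C\lambda^m\psi_N(x),\qquad N^k\,\E\psi_N(\xi_1,\dots,\xi_k)^q\leq\omega_Na_N^q.
\end{equation}
By Lemma~\ref{lem:trunc}(a), $\norm{T_N(h_N;x)}_q\leq Ca_N$. Under (H1), the triangle inequality gives \eqref{eq:growth} with $q=2$, $\beta=m-1$ and $\psi_N=0$. Under (H4), $\rho_N$ does not depend on the signs, so $h_N$ is centered in each variable. Then \eqref{eq:type} gives \eqref{eq:growth} with $q=2$, $\beta=(m-1)/r$ and $\psi_N=0$.

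Under (H2) or (H3), we construct exponents $\beta<\alpha<\gamma$ and, for each $k\geq1$, seminorms $[\cdot]_N$ on the bounded kernels $g$ of order $m-k$, such that
\begin{equation}\label{eq:semi}
\begin{gathered}
{}[g]_N\leq C\norm{T_N(g)}_q,\qquad[g]_N\leq C\lambda^{k/q-\gamma}[g]_{\lambda N},\\
\norm{T_{\lambda N}(g)}_q\leq C\lambda^\beta\norm{T_N(g)}_q+C\lambda^m[g]_N.
\end{gathered}
\end{equation}

Assume (H2). We have $g=\sum_J\pi_Jg$, and $\norm{T_N(\pi_Jg)}_q\leq2^m\norm{T_N(g)}_q$ by Jensen's inequality. Multiplying by $\lambda$ the size of a sample outside $J$ multiplies $T_N(\pi_Jg)$ by $\lambda$. Doing so for a sample in $J$ produces a sum of $\lambda$ conditionally i.i.d.\ centered copies. With $j=|J|$, \eqref{eq:type} thus gives
\[
C^{-1}\lambda^{m-k-j+j/q}\norm{T_N(\pi_Jg)}_q\leq\norm{T_{\lambda N}(\pi_Jg)}_q\leq C\lambda^{m-k-j+j/r}\norm{T_N(\pi_Jg)}_q.
\]
Let $\beta=m-d+(d-1)/r$ and $\gamma=m-d+1+(d-1)/q$. Condition (H2) says precisely that $\beta<\alpha<\gamma$. If $k+j\geq d$, the exponent on the right is at most $\beta$. If $k+j<d$, the exponent on the left is at least $\gamma-k/q$. Hence \eqref{eq:semi} holds with $[g]_N=\sum_{|J|<d-k}\norm{T_N(\pi_Jg)}_q$.

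Assume (H3). We claim that there are seminorms $\norm\cdot_v$, independent of $N$, such that up to constants depending on $m$ and $q$,
\[
\norm{T_N(g)}_q\asymp\sum_{v\in\{1,1/2,1/q\}^{m-k}}N^{|v|}\norm g_v,\qquad|v|=\sum_lv_l.
\]
We prove this by induction on the order, for kernels with values in any space $\el^q(\Omega;\Hi)$ with $\Hi$ a Hilbert space. Apply \eqref{eq:Ros} to the first sample, with $\omega\in\Omega$ and the other samples fixed, and integrate the $q$-th power. The three resulting terms are $N$, $N^{1/2}$ and $N^{1/q}$ times the norms of decoupled statistics whose order is smaller by one. They take values in $\el^q(\Omega;\Hi)$, $\el^q(\Omega;\el^2(\mu;\Hi))$ and $\el^q(\Omega\times S;\Hi)$ respectively, so the claim follows. Now \eqref{eq:semi} holds with $[g]_N=\sum_{|v|\geq\alpha}N^{|v|}\norm g_v$, with $\gamma=\alpha+1/q$, and with $\beta$ the largest value of $|v|$ below $\alpha$, over all $k$.

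In both cases, put $\psi_N(x)=[h_N(x,\cdot)]_N$. For a bounded kernel $g$ of order $m$, define the seminorm
\[
\langle g\rangle_N=\pr{N^k\int_{S^k}[g(x,\cdot)]_N^q\,d\mu^{\otimes k}(x)}^{1/q}.
\]
By \eqref{eq:semi}, and by the cotype inequality \eqref{eq:type} in the first $k$ samples,
\[
\langle g\rangle_N\leq C\lambda^{-\gamma}\langle g\rangle_{\lambda N}\leq C\lambda^{-\gamma}\norm{T_{\lambda N}(g)}_q.
\]
Lemma~\ref{lem:trunc}(a) gives $\langle h_{\lambda N}\rangle_N\leq C\lambda^{-\gamma}a_{\lambda N}$, which tends to $0$ as $\lambda\to\infty$. We may therefore telescope forward in time. By Lemma~\ref{lem:trunc}(b),
\[
\langle h_N\rangle_N\leq\sum_{\lambda\in\D}\langle h_{2\lambda N}-h_{\lambda N}\rangle_N\leq Ca_N\sum_{\lambda\in\D}\lambda^{-(\gamma-\alpha)/2}\pr{\delta_{\lambda N}+\delta_{2\lambda N}}^{1/q}.
\]
By Jensen's inequality, the $q$-th power of the last sum is summable over $N$. This proves \eqref{eq:growth}.

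\emph{Step 2: the tail of $M_n$ below $a_n$.} Let $n=\lambda N$, and let $\mathcal E$ be the event that some sample tuple with indices at most $n$ is $(N,a_N)$-heavy. Cutting each sample into $\lambda$ blocks gives $\PP(\mathcal E)\leq\lambda^m\delta_N$. Outside $\mathcal E$, the kernels $h$ and $h_N$ agree on the samples.

Suppose that a non-empty sample tuple $x=\xi_{\gri}^{\dec}$ satisfies $\phi_{\gri}\leq\theta_0/2$ and $\psi_N(x)\leq\lambda^{-m}a_N$. Then Markov's inequality and \eqref{eq:growth} give $\rho_n(x)\leq C\lambda^\beta a_N$. By \eqref{eq:Bessel} and \eqref{eq:growth}, the probability that some sample tuple violates one of the two conditions is at most $C\lambda^m\delta_N+C\lambda^{m+mq}\omega_N$. With $\tau=\min\{1/8,(\alpha-\beta)/2\}$, we obtain
\begin{equation}\label{eq:scale}
\PP\pr{M_n>C\lambda^{-\tau}a_n}\leq C\lambda^{m+mq}\pr{\delta_{n/\lambda}+\omega_{n/\lambda}}.
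\end{equation}

Under (H1) we must also control $z_n$. The variable $Z_n(h_N)$ is at most the maximum of $\lambda$ sums, each made of $\lambda^{m-1}$ copies of $T_N^*(h_N)$. Hence
\[
\norm{Z_n(h_N)}_4\leq C\lambda^{m-3/4}a_N\leq C\lambda^{-1/8}a_n.
\]
It follows that $z_n\leq C\lambda^{-1/8}a_n$ unless $\lambda^m\delta_N>\eta/2$. So \eqref{eq:scale} holds for $M_n+z_n$ as well.

\emph{Step 3: summation.} By \eqref{eq:scale},
\[
R_n(a_n)\leq C\sum_{\lambda\in\D,\ \lambda\leq n/N_0}\lambda^{m+mq-\tau s}\pr{\delta_{n/\lambda}+\omega_{n/\lambda}}+C(N_0/n)^{\tau s}.
\]
This is summable over $n\in\D$ as soon as $\tau s>m+mq$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:LIL}]
Assume \eqref{eq:LIL}. Then (i) holds. By Proposition~\ref{prop:as}, $\sum_{n\in\D}\PP(\norm{T_n(h)}>Aa_n)<\infty$ for some $A$. In particular $\rho_n(\emptyset)\leq Aa_n$ for large $n\in\D$. Lemma~\ref{lem:heavy} shows that $\PP(M_n>Aa_n)$ is summable and that (ii) holds. Proposition~\ref{prop:rem}, applied to $(Aa_n)$, and \eqref{eq:lower} give (iii).

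Conversely, assume (i)--(iii). Then $\delta_n=\PP(M_n>Aa_n)$ is summable over $\D$. By (i) and \eqref{eq:TtoU}, we can choose $A'\geq2A$ such that $\rho_n(\emptyset)\leq A'a_n$ for all $n$ and $(A'/(2A))^{2/m}\geq c$. For large $n$, Lemmas~\ref{lem:trunc}(b) and \ref{lem:gauss} give
\[
\sigma_{n,j}(h_{n,A'a_n})\leq\sigma_{n,j}(h_{n,Aa_n})+CA'a_n\sqrt{\delta_n}.
\]
Hence $t_n(A'a_n)\geq\min\{c\,t_n(Aa_n),\delta_n^{-1/m}/C\}$, so that $\sum_{n\in\D}e^{-t_n(A'a_n)}<\infty$. By Proposition~\ref{prop:rem} and \eqref{eq:upper},
\[
\sum_{n\in\D}\PP\pr{\max_{k\leq n}\norm{U_k(h)}>CA'a_n}<\infty.
\]
The Borel--Cantelli lemma and regular variation give \eqref{eq:LIL}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:CLT}]
Only the sufficiency of (ii) needs a proof. By \eqref{eq:TtoU}, $\rho_n(\emptyset)=O(n^{m/2})$. By Lemma~\ref{lem:heavy}, (ii) persists when $A$ is increased, and Proposition~\ref{prop:rem} shows that $R_n(Aa_n)$ is summable. The constant in \eqref{eq:byproduct} does not depend on $A$. So, for $A$ large and then $n$ large,
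\[
t_n(Aa_n)\geq\min\ens{2\LL n,\ R_n(Aa_n)^{-1/(sm)}/C}.
\]
This gives (iii), and Theorem~\ref{thm:LIL} applies.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:type2}}

Constants may now depend on $h$. Let $H=\norm{h(\xi_1,\dots,\xi_m)}$ and $\Psi_k=\Psi(\xi_1,\dots,\xi_k)$, which is integrable. Put $g_n=\pi\widetilde h_n$. We use repeatedly that $u^2\leq C(\LL n)^m\Phi(u)$ when $\Phi(u)\leq n^m$.

The kernel $h-\widetilde h_n$ is the sum of $h\mathbf 1\{\Phi(\norm h)>n^m\}$ and of kernels $h\mathbf 1_{B_I}$ with $1\leq|I|<m$, where $\Phi(\norm{h(x)})\leq n^m$ and $\Psi(x_I)>n^{|I|}$ on $B_I$. For $\pi(h\mathbf 1_{B_I})$, use the triangle inequality in the samples of $I$ and type $2$ in the others. Since $h=\pi h$, this gives
\[
\frac{\E\norm{T_n(h-g_n)}}{a_n}\leq\frac{Cn^m}{a_n}\E\left[H\mathbf 1_{\{\Phi(H)>n^m\}}\right]+C\sum_{k=1}^{m-1}n^{k/2}\,\E\left[\sqrt{\Psi_k}\,\mathbf 1_{\{\Psi_k>n^k\}}\right].
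\]
By Fubini's theorem, the sum over $n\in\D$ is at most $C\,\E\Phi(H)$. In view of Proposition~\ref{prop:as}, \eqref{eq:LIL} is therefore equivalent to
\begin{equation}\label{eq:gn}
\sum_{n\in\D}\PP\pr{\norm{T_n(g_n)}>Aa_n}<\infty\quad\text{for some }A.
\end{equation}

Now let $\rho_n$, $M_n$, $t_n$ and $R_n$ refer to the kernel $g_n$. For $x\in S^I$, type $2$ gives
\[
\frac{\rho_n(x)^2}{a_n^2}\leq\frac{C\norm{T_n(g_n;x)}_2^2}{a_n^2}\leq Cn^{-|I|}+C\sum_{\emptyset\neq J\subset I}\min\ens{1,\frac{\Psi(x_J)}{n^{|J|}}}.
\]
For $A$ large, it follows that $\rho_n(\emptyset)\leq Aa_n$ and that no tuple is $(n,Aa_n)$-heavy, so truncation leaves $g_n$ unchanged. Moreover,
\[
\E(M_n/a_n)^4\leq Cn^{-2}+C\sum_{k=1}^mn^k\,\E\min\ens{1,\Psi_k/n^k}^2,
\]
which is summable over $\D$. Thus $R_n(Aa_n)$, with $s=4$ and without $z_n$, is summable. Finally, $t_n(Aa_n)$ lies between $A^{2/m}$ and $A^2$ times $\min_j(a_n/\sigma_{n,j}(g_n))^{2/j}$. By Theorem~\ref{thm:ineq}, \eqref{eq:gn} is equivalent to the convergence of the stated series for some $c$. \qed

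\subsection{Proof of Theorem~\ref{thm:sharp}}

We construct a kernel which, at very sparse times $n$, has norm of order $a_n$ times the square root of a Poisson variable.

Let $r=2-2/m$ and $\kappa=1/r-1/2$, so that $(m-1)/r=m/2$ and $(m-1)\kappa=1/2$. By the Maurey--Pisier theorem \cite{MP}, $\B$ contains the spaces $\ell_r^N$ uniformly. By Khintchine's inequality, it also contains the spaces $\ell_r^N(\ell_2^{N'})$ uniformly. We identify
\[
E_N=\ell_r^{N^{m-1}}(\ell_2^N)=\ell_2^N\otimes\ell_r^N\otimes\dots\otimes\ell_r^N
\]
with a subspace of $\B$. Up to a uniform constant, the norm of an elementary tensor is the product of the norms of its factors.

Let $S=\{-1,1\}\times[0,1]$ with the uniform law, and split $[0,1]$ into intervals $P_1,\dots,P_m$ of length $1/m$. Choose integers $n_k$ with $n_1$ large and $\LL n_{k+1}\geq(k+1)\LL n_k$. Choose disjoint intervals $A_k\subset P_1$ of length $1/n_k$. Cut each of $A_k,P_2,\dots,P_m$ into $n_k$ equal cells, and let $(e_l)$ denote the canonical basis. Put
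\begin{itemize}
\item $\varphi_{k,1}(\varepsilon,u)=\varepsilon e_l\in\ell_2^{n_k}$ if $u$ lies in the $l$-th cell of $A_k$;
\item $\varphi_{k,j}(\varepsilon,u)=\varepsilon e_l\in\ell_r^{n_k}$ if $u$ lies in the $l$-th cell of $P_j$, for $j\geq2$;
\end{itemize}
and let these functions vanish elsewhere. With $c_k=(\LL n_k)^{m/2}$, define
\[
h=\sum_kg_k,\qquad g_k(x)=c_k\sum_{\tau\in\mathfrak S_m}\varphi_{k,1}(x_{\tau(1)})\otimes\dots\otimes\varphi_{k,m}(x_{\tau(m)})\in E_{n_k}.
\]
The sum is finite at each point, $h$ is randomized and symmetric, and $\norm h_p\leq C\sum_kc_kn_k^{-1/p}<\infty$ for all $p<\infty$.

Write $S_n\varphi=\sum_{i\leq n}\varphi(\xi_i)$. For $j\geq2$ and $\int f^2d\mu\leq1$, we have
\begin{align*}
\norm{S_n\varphi_{k,1}}_2&=(n/n_k)^{1/2},&\Big\lVert\int\varphi_{k,1}f\,d\mu\Big\rVert&\leq n_k^{-1},\\
\norm{S_n\varphi_{k,j}}_2&\leq Cn^{1/2}(n\wedge n_k)^\kappa,&\Big\lVert\int\varphi_{k,j}f\,d\mu\Big\rVert&\leq n_k^{\kappa-1/2}.
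\end{align*}
The second line uses the type $r$ of $\ell_r$ and the bound $\norm\cdot_{\ell_r}\leq n_k^\kappa\norm\cdot_{\ell_2}$ in dimension $n_k$. Multiplying these estimates gives
\begin{equation}\label{eq:ex}
\norm{T_n(g_k)}_2\leq Cc_kn^{m/2}\min\{1,n/n_k\}^{1/2},\qquad\sigma_{n,j}(g_k)\leq Cc_kn^{m/2}n_k^{-1/2}\quad(j\geq1).
\end{equation}
Summing over $k$ yields $\norm{T_n(h)}_2\leq Ca_n$, and $\sigma_{n,j}(h)\leq Cn^{m/2}$ for $j\geq1$. Condition (i) follows from \eqref{eq:UtoT}.

Let $B_n=\{-1,1\}\times\bigcup_{n_k>n^{4m}}A_k$, so that $\mu(B_n)\leq2n^{-4m}$. Consider a tuple $x$ with no entry in $B_n$. A term of $T_n(g_k;x)$ in which $\varphi_{k,1}$ is not frozen obeys the first bound in \eqref{eq:ex}. A term in which it is frozen vanishes if $n_k>n^{4m}$, and otherwise has $\el^2$ norm at most $Cc_kn^{(m-1)/r}=Cc_kn^{m/2}$. Hence $\norm{T_n(h;x)}_2\leq Ca_n$.

For $A$ large, every $(n,Aa_n)$-heavy tuple therefore has an entry in $B_n$. So $\Lambda_n(Aa_n)\leq Cn^{-3m}$, which gives (ii). Moreover,
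\[
\sigma_{n,j}(h-h_{n,Aa_n})\leq n^m\norm h_4\pr{m\mu(B_n)}^{1/4}\leq C.
\]
Thus $t_n(Aa_n)\geq C^{-1}\LL n$, and (iii) holds with $c=2C$.

Finally take $n=n_k$ and let $k\to\infty$. By \eqref{eq:ex} and \eqref{eq:UtoT}, $U_n(h-g_k)/a_n\to0$ in probability. The functions $\varphi_{k,1},\dots,\varphi_{k,m}$ have disjoint supports, so
\[
U_n(g_k)=c_k\,S_n\varphi_{k,1}\otimes\dots\otimes S_n\varphi_{k,m}.
\]
With probability tending to one, a fixed positive proportion of the cells of each $P_j$, $j\geq2$, contain exactly one observation. On this event, $\norm{U_n(g_k)}\geq C^{-1}a_n\norm{S_n\varphi_{k,1}}$. Also $\norm{S_n\varphi_{k,1}}^2$ converges in law to a Poisson variable of mean $1$. Hence $\liminf_k\PP(\norm{U_{n_k}(h)}>ua_{n_k})>0$ for every $u$. By the Hewitt--Savage law, $\limsup_n\norm{U_n(h)}/a_n$ is a.s.\ constant, so it is infinite. \qed

\appendix

\section{Inequalities for sums of independent vectors}\label{app:sums}

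Let $Y_1,\dots,Y_n$ be independent vectors in a separable Banach space. Put $S_k=\sum_{i\leq k}Y_i$ and $Y^*=\max_i\norm{Y_i}$. Several of the following results are usually stated for centered vectors; the versions below follow by centering.

For $p\geq2$, Talagrand's form of the Hoffmann-J{\o}rgensen inequality \cite[Theorem 6.20]{LT} gives, with a universal constant,
\begin{equation}\label{eq:HJ}
\norm{S_n}_p\leq Cp\pr{\E\norm{S_n}+\norm{Y^*}_p}.
\end{equation}

From now on the $Y_i$ are i.i.d. Montgomery-Smith \cite{MS} proved that
\begin{equation}\label{eq:MS}
\PP\pr{\max_{k\leq n}\norm{S_k}>30t}\leq9\,\PP\pr{\norm{S_n}>t}.
\end{equation}
Let $2\leq q<\infty$. Symmetrization and Kahane's inequality (see \cite[Chapter 9]{LT}) give
\begin{equation}\label{eq:type}
\begin{aligned}
n^{1/q}\norm{Y_1}_q&\leq C\norm{S_n}_q&&\text{in a space of cotype }q,\\
\norm{S_n}_q&\leq Cn^{1/r}\norm{Y_1}_q&&\text{in a space of type }r,\text{ if }\E Y_1=0.
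\end{aligned}
\end{equation}
In a Hilbert space, \eqref{eq:HJ}, orthogonality and cotype $q$ give Rosenthal's estimate
\begin{equation}\label{eq:Ros}
\norm{S_n}_q\asymp n\norm{\E Y_1}+n^{1/2}\norm{Y_1}_2+n^{1/q}\norm{Y_1}_q,
\end{equation}
with constants depending only on $q$.

\begin{Proposition}\label{prop:one}
Let $Y_i=Y(\xi_i)$ be bounded, and let $w=\sqrt n\sup_f\norm{\int Yf\,d\mu}$, where $f$ is centered and $\int f^2d\mu\leq1$. Then $w\leq\norm{S_n}_2$ and, for $p\geq2$ and a universal $C$,
\[
\norm{S_n}_p\leq C\pr{\E\norm{S_n}+\sqrt p\,w+p\norm{Y^*}_p},\qquad\sqrt p\,w\leq C\norm{S_n}_p+Cp\norm{Y^*}_p.
\]
\end{Proposition}

\begin{proof}
By duality, $w^2=\sup_\varphi\operatorname{Var}\varphi(S_n)$, where $\varphi$ runs over the functionals of norm at most $1$. This gives $w\leq\norm{S_n}_2$. The upper bound is the moment form of Talagrand's inequality \cite[Proposition 3.1]{GLZ}.

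For the last bound, let $k=\lfloor p\rfloor$. The case $k>n$ is trivial. Otherwise, fix $\varphi$ and let $W_i=\varphi(Y_i)-\varphi(Y_i')$, where $(Y_i')$ is an independent copy of $(Y_i)$. Form the sums $B_1,\dots,B_k$ of the $W_i$ over disjoint blocks of length $\lfloor n/k\rfloor$. They are independent and symmetric, so
\[
2\norm{S_n}_p\geq\Big\lVert\sum_lB_l\Big\rVert_p\geq2^{-k/p}\Big\lVert\sum_l|B_l|\Big\rVert_p\geq\frac k2\,\E|B_1|.
\]
By \eqref{eq:HJ}, $\lfloor n/k\rfloor^{1/2}\norm{W_1}_2\leq C(\E|B_1|+\norm{Y^*}_2)$. Multiply by $k$ and take the supremum over $\varphi$.
\end{proof}

\section{Decoupling}

Apply \eqref{eq:MS} to each sample in turn, conditionally on the others, with the maximum over the remaining intervals included in the norm. As in \cite[Lemma 10]{AL2}, we get
\begin{equation}\label{eq:box}
\PP\pr{T_n^*(g;x)>Kt}\leq9^m\,\PP\pr{\norm{T_n(g;x)}>t}.
\end{equation}
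This also holds for samples of different sizes.

The next two statements use standard arguments from \cite{dlPMS,GZh}. We include proofs because our kernels need not be integrable and $T_n(h)$ contains diagonal terms.

\begin{Proposition}
For symmetric $h$ and $t>0$, with $C$ depending only on $m$,
\begin{align}
\PP\pr{\max_{k\leq n}\norm{U_k(h)}>Ct}&\leq C\,\PP\pr{\norm{T_n(h)}>t},\label{eq:UtoT}\\
\PP\pr{\norm{T_n(h)}>2^mt}&\leq2^m\max_{k\leq m}\PP\pr{\norm{U_{kn}(h)}>t}.\label{eq:TtoU}
\end{align}
\end{Proposition}

\begin{proof}
Let $\chi_1,\dots,\chi_n$ be independent uniform colors in $\intent{1,m}$. Let $V_k$ be the sum of $h(\xi_{i_1},\dots,\xi_{i_m})$ over the $\gri\in\intent{1,k}^m$ such that $\chi_{i_j}=j$ for all $j$. View $V=(V_k)_{k\leq n}$ as an element of $\ell_\infty^n(\B)$. Then $\E_\chi V_k=m!\,m^{-m}U_k(h)$.

Fix $(\xi_i)$ and a norming functional $\varphi$ for $\E_\chi V$. The variable $W=\varphi(V-\E_\chi V)$ is centered, and it is a sum of functions of at most $m$ colors each. Hypercontractivity \cite[Chapter 10]{OD} gives $\norm W_4\leq C\norm W_2$, whence $\PP_\chi(W\geq0)\geq1/C$. Thus $\PP_\chi(\norm V\geq\norm{\E_\chi V})\geq1/C$. Given the colors, $\norm V$ is stochastically dominated by $T_n^*(h)$. So \eqref{eq:box} gives \eqref{eq:UtoT}.

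Given $n_1,\dots,n_m$, let $U^J$ be the $U$-statistic built on the observations $\xi_i^{(j)}$ with $j\in J$ and $i\leq n_j$. By inclusion--exclusion,
\begin{equation}\label{eq:polar}
\sum_{\gri\in\prod_j\intent{1,n_j}}h(\xi_{\gri}^{\dec})=\sum_{J\subset\intent{1,m}}(-1)^{m-|J|}U^J.
\end{equation}
Taking $n_j=n$ gives \eqref{eq:TtoU}.
\end{proof}

\begin{Proposition}\label{prop:as}
Let $(a_n)$ be regularly varying with positive index. Then \eqref{eq:LIL} holds if and only if $\sum_{n\in\D}\PP(\norm{T_n(h)}>Aa_n)<\infty$ for some $A$.
\end{Proposition}

\begin{proof}
Sufficiency follows from \eqref{eq:UtoT} and the Borel--Cantelli lemma.

Assume \eqref{eq:LIL}. Fix $e\in\{1,2\}^m$ and take $n_j=e_jn$ in \eqref{eq:polar}. As a sequence indexed by $n$, $U^J$ has the law of $(U_{kn}(h))_n$ with $k=\sum_{j\in J}e_j$. So the left-hand side of \eqref{eq:polar} is a.s.\ $O(a_n)$. By inclusion--exclusion over $e$, the same is true of the sum over $\intent{n+1,2n}^m$. For $n\in\D$, these last sums are independent and distributed as $T_n(h)$. Kolmogorov's zero-one law and the second Borel--Cantelli lemma conclude the proof.
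\end{proof}

\end{document}
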